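\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Active Set Algorithm with Reweighting for Sparse Recovery in Arbitrary Chebyshev Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient recovery of a signed sparse signal usually rests on well-conditioned submatrices, as in compressed sensing, or on algebraic structure, as in Prony's method. Severely ill-posed problems, such as Gaussian deconvolution and Laplace inversion from irregular samples, offer neither. We show that a sign condition is enough. Let $\Psi$ be any $n\times p$ matrix whose maximal minors are positive. If $n\ge 512T^3$ and $p\ge 2n$, a randomized active set algorithm recovers every $T$-sparse vector from exact data after at most $11T\ln p$ square linear solves in expectation. The bound holds in exact arithmetic and does not involve the conditioning of $\Psi$ or the signs, sizes and separation of the nonzero entries. It persists under sufficiently small noise. For nonnegative signals, a deterministic variant needs only the optimal $2T$ measurements and $O(T^2\log p)$ solves, and for strictly totally positive matrices it extends to noise of any size, with a bound on the residual. As a consequence, a real polynomial with $T$ terms and degree less than $p$ can be recovered from its values at any $512T^3$ distinct positive points in an expected number of arithmetic operations and comparisons that is polynomial in $T$ and $\log p$.
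\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery asks for a vector $x^\dag\in\R^p$ with at most $T$ nonzero entries, given the data
\begin{equation}\label{model}
y=\Psi x^\dag+\eta ,
\end{equation}
where $\Psi\in\R^{n\times p}$, $n\ll p$, and $\eta$ is noise. If $\eta=0$ and any $2T$ columns are independent, then $x^\dag$ is the only solution of
\begin{equation}\label{l0}
\min_{x\in\R^p}\|x\|_0\quad\text{subject to}\quad \Psi x=y .
\end{equation}
This problem is NP-hard for general matrices \cite{nat}, and exhaustive search examines $\binom pT$ supports.

Active set methods guess a support, solve a small linear system on it, and use the result to improve the guess. Fan, Jiao and Lu \cite{fjl} combined such a method with continuation in an $\ell_1$ penalty, and proved global convergence for exact data when the restricted isometry constant satisfies $\delta_{T+1}\le 1/(4\sqrt T+1)$. Noisy data were later treated under a coherence condition \cite{snap}. The paper \cite{fjl} ends by asking for an adaptation to severely ill-posed problems. The standard examples are matrices $\Psi_{ij}=g(s_i,t_j)$ with
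\begin{equation}\label{kernels}
g(s,t)=e^{-(s-t)^2/2\sigma^2},\quad e^{-st},\quad\text{or}\quad \frac1{s+t},
\end{equation}
where the $s_i$ are sampling points and the $t_j$ form a fine grid. Neighboring columns are then almost parallel, and neither condition holds even for $T=2$.

Three approaches to such matrices are well developed. The first is $\ell_1$ minimization for well separated spikes \cite{cfg,bfg,dp}. For signed signals on fine grids, some restriction of this kind is unavoidable; see Remark \ref{rem:limits}.

The second uses positivity. Nonnegative sparse signals are identified by convex programming, with no separation, when the rows of $\Psi$ form a Chebyshev system \cite{dt,dcg,srr,eft}. Exchange and grid refinement algorithms for related $\ell_1$ problems converge linearly after an initial phase, under nondegeneracy assumptions \cite{fgw1,fgw2}. Newton's method with continuation is used for the related construction of generalized Gaussian quadratures \cite{mrw}.

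The third is Prony's method, together with its extensions \cite{pp} and the interpolation algorithm of Ben-Or and Tiwari \cite{bot}. It recovers arbitrary signed signals from $2T$ exact measurements, but it depends on a recurrence between the measurements, which is supplied for instance by equispaced sampling. For sparse polynomials sampled at arbitrary positive rational points, Borodin and Tiwari \cite{bt} proved that the interpolation problem is decidable. We know of no polynomial time algorithm for signed signals without separation in a general Chebyshev system, or for the kernels \eqref{kernels} at arbitrary sampling points, that uses a number of measurements polynomial in $T$.

In this article we give such an algorithm. It keeps the basic step of an active set method, which is one linear solve on a small set of columns. It then reads only the signs of the computed coefficients. A place where these signs fail to alternate points to a region that probably contains a spike, and the resolution in that region is increased. Continuation is thus carried out in the resolution rather than in a penalty parameter.

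There are two main results. First, if the maximal minors of $\Psi$ are positive, $n\ge512T^3$ and $p\ge2n$, every $T$-sparse signal is recovered from exact data in at most $11T\ln p$ expected iterations (Theorem \ref{thm:signed}). Second, nonnegative signals are recovered deterministically from $2T$ exact measurements in $O(T^2\log p)$ iterations. If all minors are positive and $n>2T$, the same iteration, with a minimax fit in place of the linear solve, fits any data by $2T$ columns at least as well as the best nonnegative $T$-sparse vector does (Theorem \ref{thm:pos}).

The multiplicative update and its potential function follow Clarkson's algorithm for linear programming \cite{clark}, and counting sign changes is the classical tool of the theory of Chebyshev systems \cite{ks,karlin}. The new ingredient is a way to locate a spike from a single solve. It rests on a form of Descartes' rule of signs for determinants (Theorem \ref{thm:desc}) and on a random choice of the active set to which that rule applies.

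Section II describes the algorithms and states the convergence results. Section III applies them to concrete problems, and Section IV lists open questions. The theorems are proved in the appendices.

\section{ASR Algorithm}
\subsection{Notations}
Let $S=\{1,\dots,p\}$. For $A\subseteq S$, the matrix $\Psi_A$ consists of the columns $\Psi_j$, $j\in A$, in increasing order. We write $\|\cdot\|$ for the Euclidean and spectral norms. The support of $x^\dag$ is $A^\dag$, its elements are called spikes, and $T\ge1$ is a known upper bound for $|A^\dag|$. An interval is a set of consecutive indices, and $R[m]$ denotes the first $m$ elements of an interval $R$. We put $\sgn t=1$ for $t\ge0$ and $\sgn t=-1$ for $t<0$. The number of sign changes of a vector $v$, after its zeros are discarded, is $V(v)$.

\begin{assumption}\label{as:cheb}
$\det\Psi_A>0$ whenever $|A|=n$.
\end{assumption}

This says that the rows form a Chebyshev system on $S$. It is unaffected by positive scaling of the columns and by left multiplication with a matrix of positive determinant, so it places no bound on any condition number. A matrix is \emph{strictly totally positive} if its minors of all orders are positive.

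For signed signals we allow the following noise.

\begin{assumption}\label{as:noise}
The data satisfy \eqref{model} with $\|\eta\|\le\epsilon$. Either $\epsilon=0$, or the columns have unit length and
\[
(2\kappa^2)^T\epsilon<\min_{j\in A^\dag}|x_j^\dag|,\qquad
\kappa:=\max_{|A|=n}\|\Psi_A^{-1}\| .
\]
\end{assumption}

\subsection{Motivation and ASR Algorithm}
For a set $Z$ of $n-1$ indices let
\[
\chi(Z)=\sgn\det[\Psi_Z,\,y].
\]
Suppose that $|A|=n$ and $\Psi_Ax_A=y$. Cramer's rule gives
\begin{equation}\label{cramer}
\chi(A\setminus\{c\})=\sgn\big((-1)^{|\{a\in A:\,a>c\}|}\,x_c\big),\quad c\in A,
\end{equation}
so one solve determines $n$ values of $\chi$. By Assumption \ref{as:cheb},
\begin{equation}\label{onespike}
\sgn\det[\Psi_Z,\Psi_t]=(-1)^{|\{z\in Z:\,z>t\}|},\quad t\notin Z .
\end{equation}
Hence, for a single spike $t\notin A$ and exact data, $\chi(A\setminus\{c\})$ and $\chi(A\setminus\{c'\})$ differ exactly when $t$ lies between $c$ and $c'$. This locates the spike.

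With several spikes, cancellation can make $\chi$ change in a region that contains none of them. The next result limits how often this can happen. Let $R$ and $R'$ be intervals with $\max R<\min R'$, and let $E$ be disjoint from both. A \emph{transfer} is a sequence of sets of size $n-1$ of the form
\begin{equation}\label{transfer}
Z_i=E\cup R[\alpha-i]\cup R'[\beta+i],\quad 0\le i\le N,
\end{equation}
where $N\le\alpha\le|R|$ and $0\le\beta\le|R'|-N$. Each step moves one index from $R$ to $R'$.

\begin{theorem}\label{thm:desc}
Let Assumptions \ref{as:cheb} and \ref{as:noise} hold, and let \eqref{transfer} be a transfer for which $U=A^\dag\setminus E$ is nonempty.
\begin{enumerate}
\item[(a)] If $U$ is disjoint from $[\min R,\max R']$, then $\chi(Z_i)\ne\chi(Z_{i+1})$ for at most $T-1$ values of $i$.
\item[(b)] If $U\subseteq(\max R,\min R')$, then $\chi(Z_i)=\chi(Z_{i+1})$ for at most $T-1$ values of $i$.
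\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

A random step of a long transfer is therefore unlikely to mislead. We construct an active set that represents a random step of several transfers at once. Put
\[
M=8T-1,\qquad L=32T^2,
\]
and assume $n\ge 2L(M+1)=512T^3$ and $p\ge2n$. Divide $S$ into $P=\lfloor p/2L\rfloor$ consecutive \emph{blocks} of length $2L$, followed by fewer than $2L$ leftover indices. Each block has a positive weight, and $W$ is the total weight.

\emph{1) Fixed indices.} A block is \emph{heavy} if its weight exceeds $W/M$. Let $H\le M-1$ be the number of heavy blocks and put $K=M+1-H\ge2$. Form a set $F$ of exactly $n-KL$ indices by taking the heavy blocks, the leftover indices, and then the smallest indices not yet taken. There is room for this, since $n-KL-2LH\ge KL\ge2L$. A block is \emph{free} if it is disjoint from $F$. At most one block lies only partly in $F$. This \emph{partial block} is not heavy and precedes all free blocks. Since $|S\setminus F|\ge3KL$, there are at least $K$ free blocks.

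\emph{2) Markers.} Choose free blocks $R_1<\dots<R_K$, including the first and the last, so that the free blocks strictly between two consecutive ones have total weight at most $W/M$. The total free weight is at most $(K-1)W/M$. It thus suffices to take the first and last free blocks and those at which the cumulative free weight first reaches $iW/M$, $1\le i\le K-2$, and to add other free blocks if this gives fewer than $K$.

For $j<K$, the \emph{arc} $\Gamma_j$ consists of the free blocks from $R_j$ to $R_{j+1}$ inclusive. The arc $\Gamma_K$ consists of $R_1$, $R_K$ and the partial block, if there is one. Every arc has weight at most $3W/M$.

\emph{3) Active set.} Draw $h_1,\dots,h_K$ independently and uniformly from $\{1,\dots,L\}$, put $h_0=h_K$, and set
\begin{equation}\label{active}
m_j=L+h_{j-1}-h_j,\qquad A=F\cup\bigcup_{j=1}^K R_j[m_j].
\end{equation}
Then $1\le m_j<2L$ and $|A|=n$. Let $c_j$ be the last element of $R_j[m_j]$.

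The resulting active set method with reweighting (ASR) is Algorithm \ref{alg:signed}. Its stopping rule tests the residual after a least squares refit, as does the modified discrepancy principle of \cite{fjl}.

\begin{algorithm}[H]
\caption{ASR}\label{alg:signed}
\begin{algorithmic}[1]
\STATE Input: $y$, $T$, $\epsilon$. Give every block weight $1$.
\LOOP
\STATE Construct $F$, the markers and $A$ by 1)--3).
\STATE Solve $\Psi_Ax_A=y$.
\STATE Let $\hat A$ index the $T$ largest $|x_a|$, $a\in A$, and let $\hat x$ be the least squares solution supported on $\hat A$.
\STATE If $\|\Psi\hat x-y\|\le\epsilon$, return $\hat x$.
\STATE Compute $\chi_j=\chi(A\setminus\{c_j\})$, $1\le j\le K$, by \eqref{cramer}.
\STATE Select the least $j<K$ with $\chi_j\ne\chi_{j+1}$, or $j=K$ if there is none.
\STATE Double the weight of every block in $\Gamma_j$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Nonnegative signals}
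For $x^\dag\ge0$ no randomness is needed. We use active sets of size $k$, where $2T\le k\le p$, and give each index $j$ a weight $w_j>0$, with total $W$. For $1\le i\le k$ let $j_i$ be the least $j$ with $w_1+\dots+w_j\ge(i-\frac12)W/k$. Repeated indices are spread out by setting $\bar a_0=0$ and
\begin{equation}\label{spread}
\bar a_i=\max\{j_i,\bar a_{i-1}+1\},\quad a_i=\min\{\bar a_i,\,p-k+i\}.
\end{equation}
The active set is $A=\{a_1<\dots<a_k\}$.

Divide $\{1,\dots,k\}$ into groups of consecutive numbers as follows. Since $\bar a_i-i$ is nondecreasing, the $i$ with $a_i<\bar a_i$ form a final segment. If it is nonempty, it is the \emph{terminal} group, and its \emph{anchor} is its first element. Among the other $i$, a new group begins whenever $\bar a_i=j_i$, and the anchor of such a group is its last element. Given $x$ supported on $A$, put $\tau_i=\sgn x_{a_i}$ at each anchor $i$, and let $\tau$ alternate in sign within each group. When the $j_i$ are distinct, $\tau$ is just the sign pattern of $x_A$.

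For $j\in S$, let $i^-$ be the last $i$ with $j_i<j$, or $0$ if there is none. Let $i^+$ be the first $i$ with $j_i>j$, or $k+1$ if there is none. If $\tau_i=1$ for all $i\in[i^-,i^+]\cap[1,k]$, define the score
\begin{equation}\label{score}
q_j=|\{i^-,i^+\}\cap[1,k]| ,
\end{equation}
and otherwise put $q_j=0$. Thus $q_j\in\{0,1,2\}$ is the number of sign changes gained by placing a minus sign at position $j$.

\begin{algorithm}[H]
\caption{ASR for nonnegative signals}\label{alg:pos}
\begin{algorithmic}[1]
\STATE Input: $y$, $k$, $\rho$, $J$. Set $w_j=1$ for all $j$.
\FOR{$J$ iterations}
\STATE Construct $A$ by \eqref{spread}.
\STATE Let $x$ minimize $\|\Psi x-y\|_\infty$ among vectors supported on $A$. For $k=n$, this means solving $\Psi_Ax_A=y$.
\STATE Compute $\tau$ and $q$, and replace each $w_j$ by $(1+\rho q_j)w_j$.
\ENDFOR
\STATE Output: a sparsest iterate among those of least residual.
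\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
An iteration of Algorithm \ref{alg:signed} reads $n$ columns, and lines 4--7 take $O(n^3)$ arithmetic operations. The same holds for line 4 of Algorithm \ref{alg:pos} when $k=n$. For $k<n$ that line is a linear program in $k+1$ variables.

The weights are stored as piecewise constant functions. An iteration creates $O(n)$ new pieces, and the quantiles are found by binary search. Thus $r$ iterations with square systems take a number of arithmetic operations and comparisons polynomial in $n$, $r$ and $\log p$. The full matrix need not be formed. Each linear system is built directly from $\Psi$ and $y$, so for rational data all intermediate numbers have length polynomial in $r$ and the input length.

\subsection{Convergence analysis}
Our main result is the global convergence of Algorithm \ref{alg:signed}.

\begin{theorem}\label{thm:signed}
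Let Assumptions \ref{as:cheb} and \ref{as:noise} hold, with $n\ge512T^3$ and $p\ge2n$. The number $N_*$ of iterations of Algorithm \ref{alg:signed} satisfies
\[
\mathbb E\,N_*\le 11\,T\ln p,
\]
and $\mathbb P(N_*>r)\le e^{-r/120}$ for every integer $r\ge22\,T\ln p$. The output is the least squares solution on a set of $T$ indices containing $A^\dag$. In particular, $\hat x=x^\dag$ if $\epsilon=0$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The matrix and the signal are fixed here. Randomness affects the running time only, and the output is always correct.

\begin{theorem}\label{thm:pos}
Let $2T\le k\le p$, and run Algorithm \ref{alg:pos} with $\rho=1/(8T)$ and $J>32T^2\ln p$. If $k\ge4T$, one may instead take $\rho=1/4$ and $J>8T\ln p$.
\begin{enumerate}
\item[(a)] If Assumption \ref{as:cheb} holds, $k=n$, and $y=\Psi x^\dag$ with $x^\dag\ge0$ and $\|x^\dag\|_0\le T$, then the output is $x^\dag$.
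\item[(b)] If $\Psi$ is strictly totally positive and $k<n$, then for every $y\in\R^n$ the output $x$ has at most $k$ nonzero entries, of either sign, and
\[
\|\Psi x-y\|_\infty\le\min_{z\ge0,\ \|z\|_0\le T}\|\Psi z-y\|_\infty .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}\label{rem:limits}
Three standard arguments put these bounds in context.
\begin{enumerate}
\item No matrix allows $\ell_1$ minimization to recover all $2$-sparse vectors when $p>2^{n-1}$. If it did, the $2p$ points $\pm\Psi_j$ would be unit vectors at mutual distance $2$ in the norm $v\mapsto\min\{\|x\|_1:\Psi x=v\}$, and comparing volumes would give $2p\le2^n$. Theorem \ref{thm:signed}, in which $n$ need not grow with $p$, is therefore out of reach for a method that converges to the $\ell_1$ minimizer.

\item The number $2T$ in Theorem \ref{thm:pos}(a) is optimal. If $n<2T$ and $p>n$, any $n+1$ columns carry a null vector with alternating signs. Its positive and negative parts are different nonnegative $T$-sparse signals with the same data.

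\item For fixed $T$ and $n$, the order $\log p$ is optimal among algorithms that are always correct and access $\Psi$ by reading columns. Split $S$ into $T$ intervals of length at least $\lfloor p/T\rfloor$, and put a unit spike at a random index of each. Let $\Psi_{ij}=e^{it_j}$, $1\le i\le n$, where in the $l$th interval $t_j$ equals $3l-1+j/(p+1)$ before the spike, $3l$ at the spike, and $3l+j/(p+1)$ after it. The data $y$ do not depend on the random choice, and each column has at most three possible values. By the entropy bound for decision trees, at least $T\log_3\lfloor p/T\rfloor$ columns must be read on average.
\end{enumerate}
\end{remark}

\section{Examples}
The examples in this section are consequences of the theorems. We report no numerical experiments.

\subsection{Deconvolution and Laplace inversion}
The matrix $(e^{s_it_j})$ is strictly totally positive for all strictly increasing sequences $s_i$ and $t_j$, and so is $(1/(s_i+t_j))$ when the sequences are also positive \cite{karlin}. The Gaussian kernel is obtained from the first by rescaling $s$ and scaling rows and columns, and the Laplace kernel by reversing the order of the rows. Theorems \ref{thm:signed} and \ref{thm:pos} thus apply to all the kernels \eqref{kernels}. The iteration bounds are the same for every choice of distinct sampling points, every grid of $p$ points and every width $\sigma$. Spikes of opposite sign may occupy adjacent grid points.

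\subsection{Sparse interpolation at arbitrary points}
\begin{corollary}
Let $f$ be a real polynomial of degree less than $p$ with at most $T$ terms. Given its exact values at any $512T^3$ distinct positive points, $f$ can be computed in an expected number of arithmetic operations and comparisons that is polynomial in $T$ and $\log p$. If its coefficients are nonnegative, then $2T$ points and a deterministic algorithm suffice.
\end{corollary}
\begin{IEEEproof}
Sort the points and increase $p$ to $2n$ if it is smaller. The matrix $\Psi_{ij}=s_i^{\,j-1}=e^{(j-1)\ln s_i}$ is strictly totally positive, and repeated squaring computes a column in $O(n\log p)$ operations. Apply Theorems \ref{thm:signed} and \ref{thm:pos}(a) with Section II-D.
\end{IEEEproof}

\subsection{Gross errors}
Let $\Psi$ be strictly totally positive, with $p\ge n$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. The matrix
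\[
[\Psi,\ e_n,\ -e_{n-1},\ \dots,\ (-1)^{n-1}e_1]
\]
satisfies Assumption \ref{as:cheb}: expanding a maximal minor along its unit columns, from the last to the first, leaves a minor of $\Psi$ or the number $1$. Suppose that at most $T'$ entries of $\Psi x^\dag$ are replaced by arbitrary values. If $n\ge512(T+T')^3$, Theorem \ref{thm:signed} recovers both the signal and the errors.

\subsection{Positive sources off the grid}
Let $\psi(t)=(g(s_i,t))_{i\le n}$ for a strictly totally positive kernel $g$, and suppose that $\psi$ is $\Lambda$-Lipschitz on $[0,1]$ in the maximum norm. Let $y=\sum_{l\le T}b_l\psi(\theta_l)+\eta$, with $b_l\ge0$ and arbitrary $\theta_l\in[0,1]$. Take $t_j=j/p$ with $p\ge4T$, and assume $n>4T$. Rounding each $\theta_l$ to the grid and applying Theorem \ref{thm:pos}(b), we find that $\lfloor8T\ln p\rfloor+1$ iterations give a $4T$-sparse $x$ with
\[
\|\Psi x-y\|_\infty\le\|\eta\|_\infty+\Lambda\|b\|_1/p .
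\]
The number of iterations is logarithmic in the desired excess residual, with no separation or nondegeneracy assumption.

\section{Conclusion}
Positivity of the maximal minors makes exact sparse recovery tractable, however ill-conditioned the matrix is. With $p\ge2n$, an active set method needs $512T^3$ measurements and $O(T\log p)$ expected linear solves for signed signals. For nonnegative signals it needs $2T$ measurements and $O(T^2\log p)$ solves.

Several questions remain. First, we do not know whether $O(T)$ measurements suffice for signed signals in polynomial time. Second, Assumption \ref{as:noise} is much stronger than what identifiability requires, and for the kernels \eqref{kernels} it calls for data of very high precision. A signed counterpart of Theorem \ref{thm:pos}(b) would remove this restriction. Last, the method uses the linear order of the grid, and we have no analogue in higher dimensions.

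\appendices
\section{Proof of Theorem \ref{thm:desc}}
The argument follows the proof of Descartes' rule by Rolle's theorem. We divide by the contribution of one spike and take differences, which removes that spike. Determinant identities of the kind used below also underlie the twist map of the positive Grassmannian \cite{ms}.

If $\epsilon=0$, normalize the columns, which changes neither $A^\dag$ nor $\chi$. In both cases of Assumption \ref{as:noise} we then have unit columns, $\kappa\ge1$, and the stated inequality. By Cramer's rule, the quotient of two maximal minors whose column sets differ in one index is, up to sign, an entry of some $\Psi_A^{-1}\Psi_j$. The same is true of its reciprocal, so its modulus lies in $[1/\kappa,\kappa]$.

Write $U=\{t_1,\dots,t_u\}$ and $y^\dag=\Psi x^\dag$, and define
\[
\varphi_i(v)=\frac{\det[\Psi_{Z_i},v]}{\det[\Psi_{Z_i},\Psi_{t_1}]},\qquad v\in\R^n .
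\]
In both (a) and (b) we have $t_1\notin Z_i$, so the denominator is nonzero.

\noindent\emph{Claim 1:} Assume the hypothesis of (a) or (b). Suppose that there are $\delta\ge0$, $\varsigma\in\{\pm1\}$ and $i_0<\dots<i_u$ with
\begin{equation}\label{alt}
\varsigma(-1)^l\varphi_{i_l}(y^\dag)\ge-\delta,\qquad 0\le l\le u .
\end{equation}
Then $|x^\dag_{t_u}|\le(2\kappa^2)^{u-1}\delta$.

\noindent\emph{Proof:} We use induction on $u$, for all transfers at once. The functional $\varphi_i$ vanishes on the columns indexed by $E$. If $u=1$, then $\varphi_i(y^\dag)=x^\dag_{t_1}$ for all $i$, and \eqref{alt} gives $|x^\dag_{t_1}|\le\delta$.

Let $u\ge2$ and fix $i<N$. Write $C=Z_i\cap Z_{i+1}$, so that $Z_i=C\cup\{a\}$ and $Z_{i+1}=C\cup\{b\}$ with $a\in R$ and $b\in R'$. Put $Z_i'=C\cup\{t_1\}$. As $i$ varies,
\[
Z'_i=(E\cup\{t_1\})\cup R[\alpha-1-i]\cup R'[\beta+i]
\]
is a transfer. Its set of remaining spikes is $\{t_2,\dots,t_u\}$, which satisfies the same hypothesis as $U$. Let $\varphi_i'$ be its functionals, normalized at $\Psi_{t_2}$.

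Put $\br vw=\det[\Psi_C,v,w]$, where an index stands for the corresponding column. This is an alternating form on the two-dimensional quotient of $\R^n$ by the range of $\Psi_C$. Therefore
\[
\br a{t_1}\br bv-\br av\br b{t_1}=\br ab\br{t_1}v .
\]
Since $\varphi_i(v)=\br av/\br a{t_1}$, $\varphi_{i+1}(v)=\br bv/\br b{t_1}$ and $\varphi'_i(v)=\br{t_1}v/\br{t_1}{t_2}$, we obtain
\begin{equation}\label{rolle}
\varphi_{i+1}-\varphi_i=\mu_i\varphi'_i,\qquad
\mu_i=\frac{\br ab}{\br a{t_1}}\cdot\frac{\br{t_1}{t_2}}{\br b{t_1}} .
\end{equation}
Each factor is a quotient of the kind considered above, so $|\mu_i|\ge\kappa^{-2}$.

We show that the sign of $\mu_i$ does not depend on $i$. For $j\notin C$ put $e(j)=(-1)^{|\{c\in C:\,c>j\}|}$. Assumption \ref{as:cheb} gives $\sgn\br j{j'}=e(j)e(j')\sgn(j'-j)$ for distinct $j,j'\notin C$. Since $a<b$,
\[
\sgn\mu_i=e(t_1)e(t_2)\,\sgn(t_2-t_1)\,\sgn\big((t_1-a)(t_1-b)\big).
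\]
The last factor is $1$ in case (a) and $-1$ in case (b). The product $e(t_1)e(t_2)$ is determined by the number of elements of $C$ between $t_1$ and $t_2$. In either case, all or none of $R\cup R'$ lies between these two points. As $|C\cap(R\cup R')|=\alpha+\beta-1$ and $C\setminus(R\cup R')=E$, that number does not depend on $i$.

By \eqref{alt}, for $0\le l<u$,
\[
\varsigma(-1)^{l+1}\sum_{i_l\le i<i_{l+1}}(\varphi_{i+1}-\varphi_i)(y^\dag)\ge-2\delta .
\]
At least one term of this signed sum is at least $-2\delta$. Call its index $i'_l$. Then $i'_0<\dots<i'_{u-1}$, and \eqref{rolle} gives
\[
\varsigma'(-1)^l\varphi'_{i'_l}(y^\dag)\ge-2\kappa^2\delta,\qquad \varsigma'=-\varsigma\sgn\mu_0 .
\]
The induction hypothesis, applied to the transfer $(Z'_i)$, proves the claim.

\begin{IEEEproof}[Proof of Theorem \ref{thm:desc}]
Put $\omega_i=\chi(Z_i)\sgn\det[\Psi_{Z_i},\Psi_{t_1}]$, so that $\omega_i\varphi_i(y)\ge0$. The number $\varphi_i(\eta)$ is an entry of $\Psi_{Z_i\cup\{t_1\}}^{-1}\eta$. Hence $\omega_i\varphi_i(y^\dag)\ge-\kappa\epsilon$.

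If $(\omega_i)$ had $u$ or more sign changes, \eqref{alt} would hold with $\delta=\kappa\epsilon$. Claim 1 would give $|x^\dag_{t_u}|\le(2\kappa^2)^T\epsilon$, contrary to Assumption \ref{as:noise}. So $(\omega_i)$ has at most $T-1$ sign changes. By \eqref{onespike}, the sign of $\det[\Psi_{Z_i},\Psi_{t_1}]$ is constant in case (a) and alternates with $i$ in case (b). Both assertions follow.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:signed}}
We first examine the stopping rule and then a single iteration.

\noindent\emph{Claim 2:} The algorithm stops whenever $A^\dag\subseteq A$. When it stops, $A^\dag\subseteq\hat A$, and $\hat x=x^\dag$ if $\epsilon=0$.

\noindent\emph{Proof:} If $A^\dag\subseteq A$, then $x_A=x^\dag_A+\Psi_A^{-1}\eta$. The entries of the last term have modulus at most $\kappa\epsilon$, and $\min_{A^\dag}|x^\dag_j|>2\kappa\epsilon$. Hence $A^\dag\subseteq\hat A$, and the least squares residual is at most $\|\eta\|\le\epsilon$.

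Conversely, at termination $\|\Psi(\hat x-x^\dag)\|\le2\epsilon$, and $\hat x-x^\dag$ has at most $2T\le n$ nonzero entries. So $\|\hat x-x^\dag\|\le2\kappa\epsilon<\min_{A^\dag}|x^\dag_j|$, which gives the remaining assertions.

Call an arc \emph{empty} if none of its blocks meets $A^\dag\setminus F$. Call an iteration \emph{bad} if it does not stop and selects an empty arc, and \emph{good} otherwise.

\noindent\emph{Claim 3:} Conditionally on all earlier iterations, an iteration is bad with probability at most $1/4$.

\noindent\emph{Proof:} The set $F$, the markers and the arcs are determined by the earlier iterations. Fix an empty arc $\Gamma_j$ and condition also on all $h_l$ with $l\in\{1,\dots,K\}\setminus\{j\}$.

Suppose that $j<K$. Take $R=R_j$, $R'=R_{j+1}$ and $E=A\setminus(R\cup R')$. The set $E$ contains $F$ and does not depend on $h_j$. If $A^\dag\subseteq E$, the algorithm stops by Claim 2. Otherwise consider the transfer \eqref{transfer} with
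\[
N=L,\qquad \alpha=L+h_{j-1}-1,\qquad \beta=L-h_{j+1}.
\]
By \eqref{active}, $A\setminus\{c_{j+1}\}=Z_{h_j-1}$ and $A\setminus\{c_j\}=Z_{h_j}$. Every index in $[\min R,\max R']$ belongs to $F$ or to a block of $\Gamma_j$, so Theorem \ref{thm:desc}(a) applies. The arc can be selected only if $\chi_j\ne\chi_{j+1}$, and this holds for at most $T-1$ of the $L$ values of $h_j$.

Suppose that $j=K$. Take $R=R_1$, $R'=R_K$ and $E=A\setminus(R\cup R')$. As before, $E$ does not depend on $h_K$, and we may assume $A^\dag\not\subseteq E$. Consider the transfer with
\[
N=L,\qquad\alpha=2L-h_1,\qquad\beta=h_{K-1}-1 .
\]
Then $A\setminus\{c_K\}=Z_{L-h_K}$ and $A\setminus\{c_1\}=Z_{L-h_K+1}$. Every index outside $(\max R,\min R')$ belongs to $F$ or to a block of $\Gamma_K$, so Theorem \ref{thm:desc}(b) applies. The arc can be selected only if $\chi_1=\chi_K$, and this holds for at most $T-1$ values of $h_K$.

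There are $K\le8T$ arcs, so the probability of a bad iteration is at most $8T(T-1)/L\le1/4$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:signed}]
Claim 2 gives the assertions about the output. To bound the number of iterations, let
\[
\Phi=\sum_{B}\ln\frac{w_B}{W},
\]
where $B$ runs over the at most $T$ blocks that meet $A^\dag$, and $w_B$ is the weight of $B$. Initially $\Phi\ge-T\ln P$, and always $\Phi\le0$.

An update multiplies $W$ by at most $1+3/M$, which lowers $\Phi$ by at most $3T/M\le3/7$. A good iteration that does not stop also doubles at least one of the weights $w_B$. Hence, if $G$ of the first $r$ updates come from good iterations,
\begin{equation}\label{pot}
G\ln2\le T\ln P+\tfrac37\,r .
\end{equation}

Let $G_r$ be the number of good iterations among the first $\min\{N_*,r\}$. Claim 3 gives $\mathbb E\,G_r\ge\frac34\mathbb E\min\{N_*,r\}$. At most one of these iterations stops, so \eqref{pot} yields
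\[
\big(\tfrac34\ln2-\tfrac37\big)\,\mathbb E\min\{N_*,r\}\le T\ln P+\ln2\le T\ln p .
\]
Since $\frac34\ln2-\frac37>\frac1{11}$, letting $r\to\infty$ proves the bound on $\mathbb E\,N_*$.

Finally, let $r\ge22T\ln p$ and count all iterations after termination as good. By Claim 3, the number of good iterations among the first $r$ stochastically dominates a binomial variable with parameters $r$ and $3/4$. If $N_*>r$, then by \eqref{pot} this number is at most $(\frac1{22}+\frac37)r/\ln2<0.684\,r$. Hoeffding's inequality bounds the probability of this event by $\exp(-2(0.066)^2r)\le e^{-r/120}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:pos}}
We use three classical facts.
\begin{enumerate}
\item[(F1)] Under Assumption \ref{as:cheb}, every nonzero $v$ with $\Psi v=0$ has $V(v)\ge n$ \cite[Ch.~5]{karlin}.
\item[(F2)] If $\Psi$ is strictly totally positive, then $V(\Psi v)\le V(v)$ for all $v$ \cite[Ch.~5]{karlin}.
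\item[(F3)] Let $k<n$, and let all maximal minors of $B\in\R^{n\times k}$ be positive. If $z$ minimizes $\|Bz-y\|_\infty$ and the minimum is positive, then $Bz-y$ attains its maximum modulus, with alternating signs, at $k+1$ increasing indices \cite{cheney}.
\end{enumerate}

Consider one iteration of Algorithm \ref{alg:pos}. Let $D$ be the number of $i<k$ with $\tau_i=\tau_{i+1}$, so that $V(\tau)=k-1-D$.

\noindent\emph{Claim 4:} $\sum_{j\in S}w_jq_j\le(2D+1)W/k$.

\noindent\emph{Proof:} Scale the weights so that $W=k$, and assign to $j$ the cell $I_j=(w_1+\dots+w_{j-1},\,w_1+\dots+w_j]$. Then $i-\frac12\in I_{j_i}$. Define a function $f$ on $(0,k]$ that equals $2$ on $(i-\frac12,i+\frac12)$ whenever $\tau_i=\tau_{i+1}=1$, equals $1$ on $(0,\frac12)$ and $(k-\frac12,k)$, and vanishes elsewhere. Its integral is at most $2D+1$. The cell $I_j$ lies between $i^--\frac12$ and $i^+-\frac12$, so \eqref{score} gives $q_j\le f$ almost everywhere on $I_j$. Integration proves the claim.

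\noindent\emph{Claim 5:} If $x^\dag\ge0$ and $V(x-x^\dag)\ge k$, then $\sum_{j\in A^\dag}q_j\ge D+1$.

\noindent\emph{Proof:} We first record what \eqref{spread} implies about the groups. The first element $i$ of every group, including the terminal one, has $\bar a_i=j_i$. The indices $a_i$ of a group form an interval, which contains all the $j_i$ of that group. A group with one element $i$ is not terminal and has $a_i=j_i$. In a larger group with anchor $i$, the index $a_i$ is an endpoint of the interval and is not one of the $j_l$. It lies to the right of the $j_l$ of its group if the group is not terminal, and to their left if it is.

Let $v=x-x^\dag$. The word $(\sgn v_j)$, $j\in A\cup A^\dag$, has at least $k$ sign changes. At a spike outside $A$ its letter is $-1$. At $j\in A$ its letter is $\sgn x_j$, unless $j$ is a spike and the letter has changed from $1$ to $-1$.

We modify the word in each group with more than one element. Let $i$ be the anchor. If the letter at $a_i$ differs from $\tau_i$, replace it by two letters, namely $\tau_i$ and, on the side facing away from the group, the original $-1$. Then replace the other $m$ letters of the group by the corresponding letters of $\tau$. The first operation is an insertion and does not reduce the number of sign changes. Nor does the second. Indeed, if there is a letter beyond these $m$, the number of changes between it and $\tau_i$ is at most $m+1$ and has a fixed parity, and the alternating choice gives at least $m$. If there is no such letter, the alternating choice gives the maximum $m$.

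The new word has at least $k$ sign changes. By the description of the groups, it arises from $\tau$ by operations of two kinds, at most one for each spike $j$:
\begin{itemize}
\item if $j=j_i$ and $\{i\}$ is a group, $\tau_i$ may be changed from $1$ to $-1$;
\item if $j$ is none of the $j_i$, a letter $-1$ may be inserted between positions $i^-$ and $i^+$.
\end{itemize}
Perform these operations one at a time. An operation increases the number of sign changes only if all current neighbors of the new letter equal $1$, and the increase is then the number of neighbors. Since the operations create only letters $-1$, these neighbors are the original letters at $i^-$ and $i^+$. The increase is therefore at most $q_j$. Thus $k\le k-1-D+\sum_{j\in A^\dag}q_j$, as claimed.

\begin{IEEEproof}[Proof of Theorem \ref{thm:pos}]
Let $x^\dag\ge0$ have at most $T$ nonzero entries. We show that some iterate satisfies
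\begin{equation}\label{few}
V(x-x^\dag)<k .
\end{equation}
Put $\Phi=\sum_{j\in A^\dag}\ln(w_j/W)$. Initially $\Phi\ge-T\ln p$, and always $\Phi\le0$. Consider an iteration in which \eqref{few} fails, and put $Q=D+1$. Claim 5 and $q_j\le2$ give $1\le Q\le2T$. Since $\ln(1+\rho q)\ge\rho(1-\rho)q$ for $0\le q\le2$, Claims 4 and 5 show that $\Phi$ increases by at least
\[
\rho\Big[(1-\rho)Q-\frac Tk(2Q-1)\Big].
\]
For $k\ge2T$ and $\rho=1/(8T)$ this is at least $\rho(\frac12-\rho Q)\ge1/(32T)$. For $k\ge4T$ and $\rho=1/4$ it is at least $(Q+1)/16\ge1/8$. So \eqref{few} fails in at most $32T^2\ln p$ or $8T\ln p$ iterations, respectively, which is fewer than $J$.

(a) Every iterate satisfies $\Psi(x-x^\dag)=0$. By (F1), an iterate satisfying \eqref{few} equals $x^\dag$. Since any $2T$ columns are independent, $x^\dag$ is the only solution with at most $T$ nonzero entries, and it is the output.

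(b) Let $x^\dag$ attain the minimum in the statement, and call this minimum $\epsilon_*$. Suppose that an iterate has $\|\Psi x-y\|_\infty>\epsilon_*$. At the $k+1$ indices given by (F3), the vector $\Psi(x-x^\dag)$ has the same strict signs as $\Psi x-y$. By (F2), $V(x-x^\dag)\ge k$. An iterate satisfying \eqref{few} therefore has residual at most $\epsilon_*$, and so does the output.
\end{IEEEproof}

\end{document}
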